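# Binned data against multi-pass algorithms: a simulation theorem and memory–accuracy rates for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous comparons les comptages dans des régions choisies à tous les algorithmes qui lisent $p$ fois un échantillon de taille $n$ avec $S$ bits de mémoire. Pour un modèle fini dont les densités sont majorées, minorées et presque constantes sur des cellules de masse suffisante, une seule passe de comptage reproduit approximativement la loi du résultat de tout tel algorithme, avec $n$ observations et $pS$ comptages à des facteurs logarithmiques près. Pour les mélanges gaussiens à dimension et nombre de composantes fixés et à paramètres polynomialement bornés, nous obtenons le risque minimax de Hellinger à des facteurs logarithmiques près, en dimension un, ou lorsque $pS\le n^{d/(2d+1)}$, ou lorsque $p$ est polylogarithmique.

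**Mots-clés.** Données regroupées, mélanges gaussiens, mémoire limitée, risque minimax.

**Abstract.** We compare counts in adaptively chosen, possibly overlapping regions with all algorithms that read $n$ observations $p$ times and keep $S$ bits. First, take any finite model whose densities are bounded above and below and are nearly constant on cells of sufficient mass, a condition that requires $pS\le n^{1/3}$. One pass of counting approximately reproduces the output distribution of every such algorithm. It uses $n$ observations and $pS$ counts, up to factors polylogarithmic in $n$ and the size of the model. Second, take Gaussian mixtures with a fixed number $K\ge2$ of components in fixed dimension $d$, with arbitrary weights and polynomially bounded means, covariances and inverse covariances. For $S$ at least polylogarithmic and $pS\le n$, the minimax squared Hellinger risk is, up to logarithms, at least
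$$\min\{n^{-1/2}(pS)^{-1/(2d)},\ n^{-1/(d+1)}(pS)^{-d/(d+1)}\}.$$
Counting attains this bound with the same resources when $d=1$, when $pS\le n^{d/(2d+1)}$, or when $p$ is polylogarithmic. Computation between observations is unrestricted.

**Keywords.** Binned data, Gaussian mixtures, limited memory, minimax risk.

## 1 Introduction

Binning replaces a sample by the number of its points in each of several regions. McLachlan & Jones (1988) and Cadez et al. (2002) fitted Gaussian mixtures to data collected in this form. Antonazzo, Biernacki & Keribin (2020) proposed binning a huge sample deliberately, to save resources. They studied identifiability, treated grid selection for one Gaussian, and found numerically that binning is far more accurate than subsampling at equal memory. They later used marginal counts to look for small clusters (Antonazzo et al., 2023).

Subsampling is only one competitor. An algorithm may keep any summary, and may reread the data, as EM does at each iteration. We ask whether any algorithm with $p$ passes and $S$ bits can do substantially better than counting.

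We obtain two negative answers. Theorem 2.2 concerns general finite models, under a boundedness and resolution condition. It shows that counts can simulate the algorithm itself, whether its task is estimation, testing or model selection. Theorem 3.1 concerns Gaussian mixtures with full, polynomially bounded covariances, which do not satisfy that condition. It shows that one pass of counting with $pS$ bits matches the minimax risk of all such algorithms, up to logarithms. Both rest on a new lower bound that holds for any number of passes (Proposition 2.1).

As an illustration, take $S=n^{1/3}$ and a logarithmic number of passes, and ignore logarithmic factors. A subsample gives squared Hellinger risk $n^{-1/3}$, and unlimited memory gives $n^{-1}$. Over the class of Section 3, the best possible risk is $n^{-2/3}$ on the line and $n^{-7/12}$ in the plane. Counts attain both.

The closest earlier result is the multi-pass lower bound of Lovett & Zhang (2023) for detecting one repeated symbol in a stream, refined by Braverman et al. (2024). Our mixture lower bound for $d=1$ is a smooth version of theirs. For $d\ge2$ we hide a cluster along a hyperplane, which gives a larger bound. Other multi-pass bounds concern correlations (Dagan & Shamir, 2018), high-dimensional mixtures (Dudeja & Hsu, 2024) and planted submatrices (Garg et al., 2026, nearly tight at logarithmic memory). The preprint arXiv:2612.42591 gives one-pass bounds for testing high-dimensional mixtures. Simulation theorems are known for worst-case streams with deletions (Li, Nguyen & Woodruff, 2014) and for protocols that extract few bits from each observation (Steinhardt, Valiant & Wager, 2016). Neither covers memory-limited algorithms on an i.i.d. sample.

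Section 2 treats general models. Section 3 treats Gaussian mixtures: the lower bound first, then grid selection and the properties of the estimate.

## 2 General models

### 2.1 Notations

A *$(p,S)$-algorithm* reads an i.i.d. sample $x_1,\dots,x_n$, $n\ge2$, in the same order $p$ times. Its state lies in $\mathcal V=\{0,1\}^S$. The new state is an arbitrary measurable function of the old state, the current observation, the pass number, the position and a random seed. The output is a function of the last state and the seed. We write $\mathcal A(P)$ for its distribution when the observations have law $P$, and put
$$\ell=\lceil\log_2n\rceil,\qquad M=pS+\ell .$$

A *counting procedure* is an algorithm that cuts the stream into blocks and carries only a *note* of polylogarithmic length from one block to the next. The note determines the next block and a finite family of regions, which may overlap. During the block, the procedure records only the number of observations in each region, possibly separately over a few sub-blocks. Only non-zero counts are stored. It then updates the note and erases the counts.

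We write $\mathrm{TV}$ for total variation and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,H(P,Q)$. The positive constants $c,C$ may change from line to line.

### 2.2 Theoretical results

#### 2.2.1 A lower bound for any number of passes

Let $(\Theta,\nu)$ be a probability space and let $P_\theta=(1+h_\theta)P_0$, where $h_\theta(x)$ is jointly measurable, $|h_\theta|\le1$ and $E_0h_\theta=0$. Condition (a) below limits what one sample average can reveal. Condition (b) limits what a few stored observations can reveal.

**Proposition 2.1** *Let $1/n\le\eta\le1/\ell$, $\lambda>0$ and $\xi\ge0$. Assume that:*

*(a) $E_0\big(\int a(\theta)h_\theta\,d\nu\big)^2\le\lambda\int a^2d\nu$ for all $a\in L^2(\nu)$;*

*(b) for each $m\le2n$, with $P_0$-probability at least $1-n^{-4}$, every collection $X$ of at most $8M$ of the observations $x_1,\dots,x_m$ satisfies*
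$$\int\Big(\sum_{x\in X}h_\theta(x)^+-\frac\eta{12}\Big)^+d\nu\le m\xi .$$

*Then every $(p,S)$-algorithm satisfies, with an absolute constant $C$,*
$$\int\mathrm{TV}\big(\mathcal A(P_\theta),\mathcal A(P_0)\big)\,d\nu\le\eta+C\ell n\Big(\frac{M\lambda}{\eta^2}+\frac\xi\eta\Big)+\frac Cn .$$

The proof stops a run once it has learned too much, an idea of Raz (2016), applied here on every dyadic time interval. The split into light and heavy terms follows Kahn and Szemerédi (Friedman et al., 1989).

*Proof.* Fix the seed, and add ignored observations so that the sample has length $2^\ell$.

**Step 1: flags.** Let $I$ be a dyadic interval of positions and $j\le p$. The *record* of $(I,j)$ is the pair $(w,w')\in\mathcal V^j\times\mathcal V^j$ of states with which the first $j$ passes enter and leave $I$. Let $E_I(w,w')$ be the set of data on $I$ for which pass $i$ sends $w_i$ to $w_i'$ for every $i\le j$. The event that the actual record is $(w,w')$ has the form
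$$E_I(w,w')\cap E_{\rm out}(w,w'),\tag{1}$$
where $E_{\rm out}$ depends only on the data outside $I$.

Given $w$, the data on $I$ determine the records of all $(J,i)$ with $J\subseteq I$ dyadic and $i\le j$. Call those other than $(I,j)$ its *subrecords*. For each $\theta$, define by induction on $|I|+j$
$$r^\theta_{I,j}(w,w')=\frac{P_\theta\big(E_I(w,w'),\text{ no subrecord is flagged}\big)}{P_0\big(E_I(w,w')\big)},$$
with $0/0=0$, and *flag* the record if this ratio exceeds $1+\eta$. Call the data *clean* if neither the record nor a subrecord is flagged. Then
$$P_\theta\big(E_I(w,w'),\text{ clean}\big)\le(1+\eta)P_0\big(E_I(w,w')\big).\tag{2}$$
Also $r^\theta_{I,j}\le4$. For $|I|=1$ this follows from $|h_\theta|\le1$. Otherwise, apply (2) to both halves of $I$ and sum over the middle states.

By (2) for the whole sample,
$$\mathrm{TV}\big(\mathcal A(P_\theta),\mathcal A(P_0)\big)\le\eta+P_\theta(\text{some record is flagged}).\tag{3}$$

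**Step 2: the first flag.** Order the pairs $(I,j)$ by $j$, then by the right endpoint of $I$, then by increasing length. The complement of $I$ consists of at most $\ell$ dyadic intervals. If $(I,j)$ carries the first flag, those to its left are clean for $j$ passes and those to its right for $j-1$ passes. Apply (2) to each and sum over their records. Since $(1+\eta)^\ell\le3$, (1) gives
$$P_\theta\big((I,j)\text{ carries the first flag}\big)\le3E_0\big[r^\theta_{I,j}\mathbf 1\{r^\theta_{I,j}>1+\eta\}\big]\le12P_0\big(r^\theta_{I,j}>1+\eta\big).$$
Here the ratio is evaluated at the actual record.

Fix $I$ and put $m=|I|$. For a record $T$ of $(I,p)$, let $B_j(T)$ be the set of $\theta$ for which its first $j$ passes form a flagged record. These sets are disjoint, because a flag at one pass makes the later ratios zero. Let $B(T)$ be their union and $\beta(T)=\nu(B(T))$. Then
$$\int P_\theta(\text{the first flag is on }I)\,d\nu\le12E_0\beta(T).\tag{4}$$

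**Step 3: a martingale bounds the ratio.** Fix $j,w,\theta$. Run the $j$ passes on $I$ in parallel from $w$, and let $W_s\in\mathcal V^j$ be the state after $x_s$. Let $q_s(v)$ be the $P_\theta$-probability that $W_s=v$ and that no $(J,i)$ is flagged with $i\le j$ and $J\subsetneq I$ ending at or before $s$. Put
$$a_s^{j,w}(\theta)=\frac{q_{s-1}(v)}{P_0(W_{s-1}=v)}\bigg|_{v=W_{s-1}} .$$
A proper initial segment of $I$ is a union of at most $\ell$ dyadic intervals, so (2) gives $0\le a_s^{j,w}\le3$.

Let $G_s(v)$ be the $P_0$-probability of ending at $w'$ from state $v$ at time $s$. Ignoring the flags raised at time $s$, we get
$$\sum_vq_s(v)G_s(v)\le\sum_vq_{s-1}(v)G_{s-1}(v)+E_0\big[a_s^{j,w}(\theta)h_\theta(x_s)\mathbf 1_{E_I(w,w')}\big].$$
Summing over $s\in I$ gives
$$r^\theta_{I,j}(w,w')-1\le E_0\Big[\sum_{s\in I}a_s^{j,w}(\theta)h_\theta(x_s)\,\Big|\,E_I(w,w')\Big].$$
By (1), we may equally condition on the actual record being $(w,w')$. Integrate over $B_j$, take expectations and sum over $j$. We obtain
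$$\eta E_0\beta(T)\le E_0Y_T,\tag{5}$$
where
$$Y_T=\sum_{s\in I}Z_s^T,\qquad Z_s^T=\int\sum_j\mathbf 1_{B_j(T)}(\theta)\,a_s^{j,w}(\theta)\,h_\theta(x_s)\,d\nu ,$$
and $w$ denotes the first $j$ entry states of $T$. For each *fixed* $T$, the coefficient of $h_\theta(x_s)$ is predictable and lies between $0$ and $3\cdot\mathbf 1_{B(T)}$. By (a), the $Z_s^T$ are martingale differences with conditional variance at most $\sigma^2=9\lambda\beta(T)$.

**Step 4: a union bound over records.** Put
$$\beta_*=14400\,mM\lambda/\eta^2,\qquad t=\frac{\eta(\beta(T)+\beta_*)}{40M},$$
so that $m\sigma^2/t^2\le M$. Call $s$ *heavy* if $|Z_s^T|>t$, and *light* otherwise.

If $Z$ is centered with variance at most $\sigma^2$, then $|E[Z\mathbf 1_{|Z|\le t}]|\le\sigma^2/t$. Hence
$$E\exp(Z\mathbf 1_{|Z|\le t}/t)\le1+2\sigma^2/t^2,\qquad E\exp(\mathbf 1_{|Z|>t})\le1+2\sigma^2/t^2 .$$
Except with probability $2e^{-6M}$, the light terms therefore sum to at most $8Mt$, and at most $8M$ terms are heavy. This holds for all $4^{pS}$ records together, except with probability $n^{-4}$.

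On the event in (b), the heavy terms then sum to at most $\eta\beta(T)/4+3m\xi$. So, with probability at least $1-2n^{-4}$,
$$Y_T\le\tfrac12\eta\beta(T)+\tfrac15\eta\beta_*+3m\xi\qquad\text{for every }T.$$
We always have $Y_T\le3m$. Thus (5) yields
$$E_0\beta(T)\le Cm\Big(\frac{M\lambda}{\eta^2}+\frac{\xi+n^{-4}}\eta\Big).$$
The lengths of all dyadic intervals sum to at most $4\ell n$. Inequalities (3) and (4) finish the proof. $\square$

#### 2.2.2 Simulation by counts

In this subsection, constants depend only on a number $b\ge1$, and $\|\cdot\|$ is the norm of $L^2(P_0)$.

**Theorem 2.2** *Let $\mathcal F$ be a set of $N$ densities with respect to $P_0$, with values in $[1/b,b]$. Let $0<\alpha<1/2$, $L=\log(nN)$ and*
$$\varepsilon=\frac{c\,\alpha^{3/2}}{\ell M^{3/2}},$$
*with $c$ small enough. Assume that the sample space has a partition into cells of $P_0$-mass at least $1/(\varepsilon\sqrt n)$, on each of which every $f\in\mathcal F$ varies by at most $\varepsilon$.*

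*Then for every $(p,S)$-algorithm $\mathcal A$ on $n$ observations there is a one-pass counting procedure $\mathcal B$ such that*
$$\mathrm{TV}\big(\mathcal B(f),\mathcal A(f)\big)\le2\alpha\qquad\text{for all }f\in\mathcal F.$$
*It uses at most $CnL^7/\alpha^3$ observations, $CML^2$ counts per block, and a note of $CL^2$ bits.*

The assumption says that the sample is huge compared with the memory and with the resolution of the model. It holds, for example, for every finite model on $D\le\varepsilon\sqrt n$ points with probabilities in $[1/(bD),b/D]$. The number of cells may be far larger than the memory.

*Proof.* **Step 1: whatever the algorithm detects is visible in $M$ averages.** Let $\nu$ be a distribution on $\mathcal F$ with mean $g$. Write the singular value decomposition
$$f-g=\sum_j\sqrt{\lambda_j}\,u_j(f)\psi_j,\qquad\psi_j(x)=\lambda_j^{-1/2}\int u_j(f)(f-g)(x)\,d\nu,$$
where $\lambda_1\ge\lambda_2\ge\cdots$, and $(u_j)$ and $(\psi_j)$ are orthonormal in $L^2(\nu)$ and $L^2(P_0)$. Let $\Pi$ project on the span of the $\psi_j$ with $j\le M$, and put $\Lambda=\sum_{j\le M}\lambda_j$. We claim that
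$$\int\mathrm{TV}\big(\mathcal A(f),\mathcal A(g)\big)d\nu\ge\frac\alpha2\quad\Longrightarrow\quad\Lambda\ge\gamma:=\frac{c\,\alpha^3}{\ell^3n}.\tag{6}$$

Suppose $\Lambda<\gamma$. There are at most $\varepsilon\sqrt n$ cells. On each, the average of $f-g$ has second moment at most $\Lambda\varepsilon\sqrt n$ under $\nu$. It follows that $\sup|f-g|\le3\varepsilon$ outside a set of $\nu$-measure $n\Lambda$, and that $\int(f-g)(x)^2d\nu\le10\varepsilon^2$ for all $x$. Bessel's inequality then gives $\sum_j\lambda_j\psi_j(x)^2\le10\varepsilon^2$.

Call $f$ *good* if $\sup|f-g|\le3\varepsilon$ and $\sum_{j\le M}u_j(f)^2\le20M/\alpha$. The other $f$ have measure at most $n\Lambda+\alpha/20$. Put
$$h_f=\frac{(f-g)-\Pi(f-g)}g$$
for good $f$, and $h_f=0$ otherwise. By Cauchy–Schwarz, $|h_f|\le18b\varepsilon\sqrt{M/\alpha}$.

Apply Proposition 2.1 with base law $gP_0$ and $\eta=\alpha/(20\ell)$. The assumption forces $\varepsilon\sqrt n\ge1$, so $\eta\ge1/n$ and $1/n\le c\alpha$. Condition (a) holds with $\lambda=b\gamma/M$, since $\lambda_{M+1}\le\Lambda/M$. Condition (b) holds with $\xi=0$, by the choice of $\varepsilon$. Moreover, $H^2(f,g(1+h_f))\le b\|\Pi(f-g)\|^2$ for good $f$. The integral in (6) is therefore at most
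$$n\gamma+\frac\alpha{20}+\sqrt{bn\gamma}+\eta+\frac{C\ell n\gamma}{\eta^2}+\frac Cn<\frac\alpha2 .$$
This proves (6).

When $\Lambda\ge\gamma$, remove from $\Pi$ the eigenvalues below $\gamma/(2M)$. The remaining $\psi_j$ are bounded by $b\sqrt{2M/\gamma}$, and independent $f,f'\sim\nu$ satisfy
$$E\|\Pi(f-f')\|^2\ge\gamma.\tag{7}$$

**Step 2: a list of measurements.** Fix a non-empty $V\subseteq\mathcal F$. A *probe* is a pair $(\Pi,t)$, with $\Pi$ as above and $t>0$. Call $f\in V$ *central* for it if $\|\Pi(f-f')\|\le\sqrt t$ for more than half of the $f'\in V$. Two central elements are within $2\sqrt t$ of each other in this seminorm. Call an ordered pair $(f,f')$ *bad* if $\mathrm{TV}(\mathcal A(f),\mathcal A(f'))>\alpha$.

We build a list of probes. Let $\mathcal P$ be the set of bad pairs whose members are central for all probes chosen so far. If $\mathcal P$ is not empty, let $\nu$ be the common marginal of the uniform law on $\mathcal P$. By the triangle inequality, (6) applies and gives a projection satisfying (7). Since $\|\Pi(f-f')\|^2\le b^2$, integrating the tail probability gives $t\in[\gamma/8,b^2]$ with
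$$\Pr\big(\|\Pi(f-f')\|^2>4t\big)\ge\frac{c\gamma}{tL}.$$
On this event, at least one of $f,f'$ is not central for $(\Pi,t)$. Adding this probe thus removes a fraction at least $c\gamma/(2tL)$ of $\mathcal P$.

Continue until $\mathcal P$ is empty. The fractions removed sum to at most $1+2\log N$, so
$$\sum_i1/t_i\le CL^2/\gamma.\tag{8}$$

**Step 3: the procedure.** Start with $V=\mathcal F$ and go through its list. For the probe $(\Pi,t)$, read $CL$ sub-blocks of $\lceil C/t\rceil$ observations, and compute the sum of each $\psi_j$ on each. Counts suffice for this: shift $\psi_j$ to be positive, round it to $CL$ binary digits, and count for each digit the region where it equals $1$. The rounding changes the mean of any unit combination of the $\psi_j$ by at most $\sqrt t/8$.

Let $f$ be the true density. Each of the at most $N^2$ unit functions $u=\Pi(f'-f'')/\|\Pi(f'-f'')\|$, with $f',f''\in\mathcal F$, has variance at most $b$ under $f$. By the inequalities of Chebyshev and Hoeffding, the median $m_u$ of its sub-block means is within $\sqrt t/4$ of $\langle f,u\rangle$ for all $u$, except with probability $e^{-C'L}$. Here $C'$ is as large as we wish.

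Choose $\hat f\in V$ minimizing $\max_u|m_u-\langle\hat f,u\rangle|$. If $f\in V$, then
$$f\in V':=\{f'\in V:\|\Pi(f'-\hat f)\|\le\sqrt t/2\}.$$
If $|V'|\le|V|/2$, replace $V$ by $V'$ and start its list. Otherwise $f$ is central for this probe, and we go to the next one.

When a list is exhausted, choose $f^*$ central for all its probes and output a draw from $\mathcal A(f^*)$. Unless a measurement failed, $f$ is also central for all of them, so $(f,f^*)$ is not bad.

There are at most $\log_2N$ replacements. The note stores the current position and, for each replacement, the probe number and $\hat f$. By (8), at most $CL^4/\gamma\le CnL^7/\alpha^3$ observations are read. A union bound makes the total failure probability at most $\alpha$. $\square$

## 3 Gaussian mixtures

### 3.1 Notations

Fix $d\ge1$, $K\ge2$ and $\kappa\ge2$. Let $\mathcal G$ be the class of densities
$$f(x)=\sum_{k=1}^K\pi_k\phi(x;\mu_k,\Sigma_k),\qquad x\in\mathbb R^d,$$
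with $\pi_k\ge0$, $\sum_k\pi_k=1$, $|\mu_k|\le n^\kappa$, and the eigenvalues of $\Sigma_k$ in $[n^{-2\kappa},n^{2\kappa}]$. No separation is assumed. The *risk* of an algorithm with output $\hat f$ is $\sup_{f\in\mathcal G}E_fH^2(f,\hat f)$. Put
$$\rho(B)=\min\{n^{-1/2}B^{-1/(2d)},\ (nB^d)^{-1/(d+1)}\}.$$
The two terms coincide for $d=1$. For $d\ge2$, the first is the minimum exactly when $B\le n^{d/(2d+1)}$.

From now on $L=\log n$, constants depend only on $d,K,\kappa$, and $n$ is large. We write $x\lesssim y$ for $x\le L^Cy$, $|E|$ for volume, and $f(E)=\int_Ef$.

We use two published facts.

**(V)** *Relative deviations* (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m\le2n$ observations from $P$, and fix $A>0$. With probability at least $1-n^{-A}$, we have $(\sqrt{P_m(E)}-\sqrt{P(E)})^2\le C_AL/m$ simultaneously over a class of sets of bounded VC dimension.

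**(C)** *Cuttings* (Chazelle & Friedman, 1990; weighted form in Matoušek, 1992). Given finitely many weighted hyperplanes and $r\ge1$, one can divide $\mathbb R^d$ into at most $Cr^d$ possibly unbounded simplices such that the interior of each is met by at most a fraction $1/r$ of the weight.

### 3.2 Theoretical results

**Theorem 3.1** *There are constants $c,C$ such that the following holds when $n\ge C$, $S\ge L^C$ and $pS\le n$.*

*(i) Every $(p,S)$-algorithm has risk at least $cL^{-9}\rho(pS)$.*

*(ii) If $d=1$ or $pS\le n^{d/(2d+1)}$, a counting procedure with $p$ passes and $S$ bits has risk at most $L^C\rho(pS)$.*

*(iii) In all cases, a counting procedure with one pass and $S$ bits has risk at most $L^C\rho(S)$.*

Applied with $pS$ in place of $S$, part (iii) shows that one pass of counting with $pS$ bits matches every $(p,S)$-algorithm, up to logarithms.

#### 3.2.1 Lower bound

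*Proof of (i).* Put $B=pS$, so that $M\le2B$, and set
$$\rho=\rho(B),\qquad R=\min\{B^{1/d},(n/B)^{1/(d+1)}\}\ge1.$$
Direct calculation gives
$$n\rho^2BR^{1-d}=1,\qquad n\rho^2R\le1,\qquad\rho RB\le1,\qquad n\rho^{d+1}B^d\le1.\tag{9}$$

Let $\pi=\rho L^{-6}$ and $\delta=\pi L^3$. Let $P_0=N(0,I_d)$, with density $f_0$, and let $\phi_\delta$ be the $N(0,\delta^2)$ density. For $\theta=(u,z)$ uniform on $\mathbb S^{d-1}\times[-1,1]$, define
$$f_\theta(x)=f_0(x)\big\{1+\pi\phi_\delta(u\cdot x-z)-\pi E_0\phi_\delta(u\cdot X-z)\big\}.$$
This is a mixture of $f_0$ and a Gaussian with variance $\delta^2/(1+\delta^2)$ along $u$ and $1$ in the orthogonal directions. It belongs to $\mathcal G$. Integrating over $|u\cdot x-z|\le\delta$ gives
$$H^2(f_\theta,f_0)\ge c\pi^2/\delta=c\rho L^{-9}.\tag{10}$$

**Removing low frequencies.** Take an even Schwartz function $\chi$ whose Fourier transform has values in $[0,1]$ and equals $1$ on $[-1,1]$. Let $l=\phi_\delta*(R\chi(R\,\cdot))$, so that $|l|\le CR$ and $\int|l|\le C$. Put $k=\phi_\delta-l$ and
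$$h_\theta(x)=\pi k(u\cdot x-z)-\pi E_0k(u\cdot X-z).$$
Then $|h_\theta(x)|\le\pi\phi_\delta(u\cdot x-z)+C\pi R\le1/2$. Also $H^2(f_\theta,(1+h_\theta)f_0)\le C\pi^2R$. By (9), replacing $f_\theta$ by $(1+h_\theta)f_0$ changes the law of the sample by $o(1)$ in total variation. We apply Proposition 2.1 to $h_\theta$, with $\eta=1/\ell$.

**Condition (a).** For a Schwartz function $F$, the Fourier transform in $z$ of $\int F(x)k(u\cdot x-z)\,dx$ is $\hat F(tu)\hat k(t)$. We have $|\hat k|\le1$, and $\hat k=0$ on $[-R,R]$. Plancherel's formula and polar coordinates give
$$\int\Big(\int F(x)k(u\cdot x-z)\,dx\Big)^2d\nu\le C\int_{|y|\ge R}|\hat F(y)|^2|y|^{1-d}dy\le CR^{1-d}\int F^2 .$$
By duality, and because $f_0\le1$, (a) holds with $\lambda=C\pi^2R^{1-d}$.

**Condition (b).** Let $\Delta=\delta L$, and let $N_X(\theta)$ count the points of $X$ in the slab $|u\cdot x-z|\le\Delta$. By (V), with probability at least $1-n^{-4}$, every parallelepiped $E$ contains at most $2m|E|+CL$ of the $m$ observations. We claim that, on this event,
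$$\nu(N_X\ge j)\le CM^d\Delta^{d+1}m/j\tag{11}$$
for every $X$ of at most $8M$ points and every $j\ge C'L$, with $C'$ large enough.

Suppose the slab contains $j$ points of $X$. Choose $y_1,\dots,y_d$ among them to maximize the $(d-1)$-volume $D$ spanned by the projections of the $y_i-y_1$ on $u^\perp$. Set $D=1$ if $d=1$. We cannot have $D=0$, since the points would then lie in parallelepipeds of arbitrarily small volume. By maximality and Cramer's rule, all $j$ points lie in a parallelepiped of volume $2^dD\Delta$. Hence $D\ge cj/(m\Delta)$, and the unprojected differences span a volume $D'\ge D$.

Now fix such a tuple. The set of $v$ in the unit ball with $|v\cdot(y_i-y_1)|\le2\Delta$ for all $i$ is star-shaped and has volume at most $2(4\Delta)^{d-1}/D'$. The slabs containing the tuple therefore have $\nu$-measure at most $C\Delta^d/D'$. Summing over the at most $(8M)^d$ tuples proves (11).

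By (9),
$$\sum_{x\in X}h_\theta(x)^+\le L^{-3}N_X(\theta)+C\pi RM\le L^{-3}N_X(\theta)+\eta/24 .$$
The integrand in (b) thus vanishes unless $N_X\ge cL^2$, and is at most $N_X$. Summing (11) over $j$ shows that (b) holds with $\xi=CLM^d\Delta^{d+1}$.

**Conclusion.** By (9),
$$\ell nM\lambda/\eta^2\le CL^{-9},\qquad\ell n\xi/\eta\le CL^{3-2(d+1)}.$$
Both tend to zero. Some $\theta$ therefore has $\mathrm{TV}(\mathcal A(f_\theta),\mathcal A(f_0))\le1/2$. Under one of these two densities, the Hellinger error is at least $H(f_\theta,f_0)/2$ with probability at least $1/4$. Together with (10), this proves (i). $\square$

#### 3.2.2 Grid selection

The upper bounds use a cover of the space by a few windows, each carrying a regular grid. Let $\Omega=[-n^{2\kappa},n^{2\kappa}]^d$. Every $f\in\mathcal G$ has mass at most $1/n$ outside $\Omega$.

A *window* is a non-degenerate parallelepiped $Q\subseteq\Omega$. We identify it affinely with $[0,1]^d$ and transport densities accordingly. On $Q$ we then have $f=\sum_kt_k$, where each $\log t_k$ is a strictly concave quadratic, at most $CL$ on all of $\mathbb R^d$. Zero terms are omitted.

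Call a function *flat* if its logarithm is a quadratic that varies by at most $1$ on $Q$. Put $\zeta=e^{-L^2/10}$. The window is *regular* if each $t_k$ is flat or is at most $\zeta$ on $Q$. A hyperplane *crosses* $Q$ if it meets its interior.

The next result uses the reweighting method of Clarkson (1995).

**Proposition 3.2** *There is a rule that proposes, in each round, a cover of $\Omega$ by at most $L^C$ windows, using only the windows rejected in earlier rounds, one per round. For every $f\in\mathcal G$, if only irregular windows are rejected, there are at most $CL^3$ rejections.*

*Proof.* For each component, consider the coordinates $y_i(x)$ of $\Sigma_k^{-1/2}(x-\mu_k)$. Round their coefficients to multiples of $n^{-2\kappa-2}$. This gives affine functions $\tilde y_i$ within $1/n$ of $y_i$ on $\Omega$. Let $\mathcal H_f$ consist of the hyperplanes
$$\tilde y_i=j/(10dL),\qquad j\in\mathbb Z,\quad|j|\le\lceil10dL^2\rceil .$$
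There are at most $m=CL^2$ of them. They belong to a fixed finite family $\mathcal H$ with $\log\#\mathcal H\le CL$.

A window crossed by none of them is regular. Indeed, for each component there are two cases. Either some $|y_i|$ is at least $L-1$ throughout the window, and then $t_k\le\zeta$. Or every $y_i$ is bounded by $L+2$ and varies by at most $1/(10dL)+2/n$, and then $t_k$ is flat.

Initially give each element of $\mathcal H$ weight $1$. In each round apply (C) with $r=2m$, intersect with $\Omega$ and triangulate. Each resulting simplex is a union of at most $C$ parallelepipeds. To see this, at a given point omit a barycentric coordinate that is at least $1/(d+1)$. In the other coordinates, the lattice cube of side $1/(d(d+1))$ obtained by rounding down contains the point and lies in the simplex. These parallelepipeds are the windows.

After a rejection, double the weight of each hyperplane crossing the rejected window. At least one of these belongs to $\mathcal H_f$. After $T$ rejections,
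$$2^{T/m}\le\#\mathcal H\cdot\big(1+1/(2m)\big)^T,$$
so $T\le6m\log\#\mathcal H$. $\square$

On each window, use the regular grid $G$ with $\Gamma^{2K+2}$ cells per side, where $\Gamma=\lceil L\rceil^6$. Write
$$H_G^2(f,g)=\sum_{E\in G}\big(\sqrt{f(E)}-\sqrt{g(E)}\big)^2.$$
Until the last step of the proof, $H$ is computed on the window.

Let $\mathcal S$ be the set of sums of at most $K$ flat functions, including zero. For $g\in\mathcal S$, put $q=g(Q)$ and $\Psi(s)=s^2/(s+q)$, with $\Psi(0)=0$. Then $q/e\le g\le eq$. The function $\Psi$ is increasing, with $\Psi(2s)\le4\Psi(s)$ and $\Psi(s)\le s$. Moreover,
$$c\Psi(|y-y'|)\le(\sqrt y-\sqrt{y'})^2\le C\Psi(|y-y'|)\qquad(y\ge0,\ q/e\le y'\le eq).\tag{12}$$

A good fit on this small grid can miss only components added on top of $g$.

**Proposition 3.3** *Let $g\in\mathcal S$ satisfy $H_G^2(f,g)\lesssim1/n$. There is a sum $f_2$ of some of the $t_k$ such that $H^2(f,g+f_2)\lesssim1/n$. If the window is regular, then $H^2(f,g)\lesssim1/n$.*

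*Proof.* Let $\omega_k^2$ be the operator norm of the Hessian of $\log t_k$. One of the intervals $(\Gamma^{2i},\Gamma^{2i+2})$, $0\le i\le K$, contains no $\omega_k$. For this $i$, put $J=\Gamma^{2i+1}$. Let $f_1$ collect the terms with $\omega_k\le J/\Gamma$, and $f_2$ those with $\omega_k\ge J\Gamma$.

Divide $Q$ into cubes of side $1/J$, and these into small cubes of side $1/(J\Gamma)$. Each small cube is a union of cells of $G$. Each term of $f_2$ is at most $\zeta$ outside a slab of width $3L/(J\Gamma)$.

Fix a cube $U$ of side $1/J$. If a term $t_k$ of $f_1$ exceeds $\zeta$ at some point of $U$, then $|\nabla\log t_k|\le2L\omega_k$ at that point. Hence $\log t_k$ varies by at most $1$ on $U$. The terms of $g$ have the same property, and they are bounded since $q\le4$. Expanding the exponentials gives a polynomial $P$ of degree at most $4L^2$ with
$$|f_1-g-P|\le C\zeta\quad\text{on }U.$$

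Let $s=\max_U|P|$. Markov's inequality for polynomials gives $|\nabla P|\le CL^4Js$ on $U$. So $P$ has constant sign and modulus at least $s/2$ on a cubic array of $v^d$ small cubes in $U$, with $v\ge cL^2$. Each slab meets at most $CLv^{d-1}$ of them. Some small cube $E$ in the array therefore misses all the slabs, and
$$|f(E)-g(E)|\ge|E|(s/2-C\zeta).$$
By (12),
$$\int_U(\sqrt{f_1}-\sqrt g)^2\le C|U|\Psi(s+C\zeta)\le C\Gamma^d\big(\sqrt{f(E)}-\sqrt{g(E)}\big)^2+C|U|\zeta .$$
Summing over $U$ gives $H^2(f_1,g)\lesssim1/n$. Adding $f_2$ to both functions does not increase $H$.

A flat term has $\omega_k\le C$, so it is not part of $f_2$. In a regular window we thus have $f_2\le K\zeta$, which gives the last assertion. $\square$

#### 3.2.3 Properties of the estimate

*Proof of (ii) and (iii).* We run the rounds of Proposition 3.2 and test the windows one at a time. A round ends at its first rejection. We allow $T\le L^C$ window tests in all, enough for that proposition. Each test gets two fresh segments of $n_1=\lfloor n/(2T)\rfloor$ observations. By (V), applied conditionally on earlier segments, all deviation bounds used below hold together with probability at least $1-1/n$. We work on this event; its complement adds at most $2/n$ to the risk.

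**First test.** Count the cells of $G$ on the first segment. Reject unless some $g\in\mathcal S$ is within $L^C/n$ of the observed frequencies in $H_G^2$. For $C$ large enough, a regular window passes. If the window passes, fix such a $g$ as a function of the counts. Proposition 3.3 then applies.

For any $E\subseteq Q$ and $\tau\le n$, that proposition gives
$$\big(\sqrt{f(E)}-\sqrt{g(E)}\big)^2\lesssim\frac1\tau\quad\Longrightarrow\quad\frac{f_2(E)^2}{f_2(E)+q|E|}\lesssim\frac1\tau.\tag{13}$$
The premise already holds for $E=Q$ and $\tau=n$.

Consider the convex sets $A=\{t_k\ge s\}\cap Q$ of positive volume, where $t_k$ is a term of $f_2$ and $s=2^i/n$, $i\ge0$. There are at most $CL$ of them. Put $z=s|A|\le f_2(A)$. By (12) and a dyadic decomposition of $\int\Psi(t_k)$,
$$H^2(f,g)\lesssim\frac1n+\max_A|A|\Psi(s)=\frac1n+\max_A\frac{z^2}{z+q|A|}.\tag{14}$$

The second test controls this maximum. For each dyadic $w\le1$, take a family $\mathcal W_w$ of at most $Cw^{-d}$ slabs of width $Cw$, intersected with $Q$, such that every subset of $Q$ of width at most $w$ lies in one of them. A $w$-net of directions and of offsets provides one. We also use that a convex set of minimal width $w$ has volume at least $cw^d$, by John's ellipsoid theorem.

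**Second test for (ii): slab counts.** Read the second segment $r=\max\{1,\lfloor p/T\rfloor\}$ times. Over all tests this takes at most $1+T(r-1)\le p$ passes. Each reading counts up to $cS/L$ slabs. We can thus count all the slabs of all $\mathcal W_w$ with $w\ge w_0$, for a dyadic $w_0$ satisfying
$$L^{-C}pS\le w_0^{-d}\le pS.$$
Reject if some slab $W$ has an observed frequency $F$ with $(\sqrt F-\sqrt{g(W)})^2>L^C/n$. For $C$ large enough, regular windows pass, by Proposition 3.3. In a window that passes, (13) applies to every slab with $\tau=n$.

If $A$ has width at most $w_0$, then $z^2/(z+qw_0)\lesssim1/n$. Its contribution to (14) is at most $z\lesssim1/n+\sqrt{w_0/n}$.

If its width lies in $(w/2,w]$ with $w>w_0$, then $|A|\ge cw^d$, and
$$\frac{z^2}{z+q|A|}\le Cw^{1-d}\frac{z^2}{z+qw}\lesssim\frac{w_0^{1-d}}n .$$
Consequently,
$$H^2(f,g)\lesssim n^{-1/2}(pS)^{-1/(2d)}+(pS)^{(d-1)/d}/n.$$
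Under the assumptions of (ii), the first term dominates and equals $\rho(pS)$.

**Second test for (iii): non-empty bins.** By (ii) with $p=1$, it suffices to attain $(nS^d)^{-1/(d+1)}$. Let $w_0$ be the largest dyadic number not exceeding $L^{-2}(S/n)^{1/(d+1)}$. Give each $W\in\mathcal W_{w_0}$ its own block of $\tau=\lfloor cn_1w_0^d\rfloor$ observations from the second segment.

During this block, bin the points falling in $W$ on a grid of mesh $n^{-C}$, and store only the non-empty bins. Reject if more than $L^2(1+\tau w_0)$ points fall in $W$. This limit keeps the storage below $S/2$ bits. It is not exceeded in a regular window, where $f\le C$.

For an ellipsoid $E$, let $F(E)$ be the fraction of the $\tau$ observations that lie in $W$ and have their bin center in $E$. These events form a class of bounded VC dimension. Since $f\le n^C$ and $E$ is convex, a sufficiently fine polynomial mesh changes their probabilities by at most $1/n$. Thus (V) gives
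$$\big(\sqrt{F(E)}-\sqrt{f(E\cap W)}\big)^2\le CL/\tau\qquad\text{for all }E.$$
Reject if $(\sqrt{F(E)}-\sqrt{g(E\cap W)})^2>L^C/\tau$ for some $E$. Again, regular windows pass.

Suppose the window passes. A set $A$ of width at most $w_0$ has the form $E\cap W$, so (13) bounds its contribution to (14) by $L^C/\tau$. Every other $A$ has $|A|\ge cw_0^d$. Then (13), applied to $Q$, bounds its contribution by $\Psi(z)/|A|\lesssim1/(nw_0^d)$. Hence
$$H^2(f,g)\lesssim\frac1{nw_0^d}\lesssim(nS^d)^{-1/(d+1)}.$$

**The estimate.** Only irregular windows are rejected, so by Proposition 3.2 there is a round in which every window passes. Let $g_Q$ be the fit on $Q$, and let $H_Q$ denote the Hellinger distance on $Q$. Output $\hat f\in\mathcal G$ minimizing $\sum_QH_Q^2(\hat f,g_Q)$ to within $1/n$. The windows cover $\Omega$, so
$$H^2(f,\hat f)\le4\sum_QH_Q^2(f,g_Q)+C/n .$$
There are at most $L^C$ windows, which gives the stated risks.

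The note holds the current position, the indices of the rejected windows, and the counts on $G$ for the windows of the current round. These determine the weights, the windows and the fits, and they take at most $L^C$ bits. $\square$

#### 3.2.4 Limits and future work

For $d\ge2$ and $pS>n^{d/(2d+1)}$, the bounds for given $(p,S)$ differ by at most $p^{d/(d+1)}L^C$. They therefore match for polylogarithmic $p$, and the exact dependence on a larger number of passes remains open.

The lower bound uses components whose weight and thickness decrease polynomially with $n$. It does not assert these rates for a fixed, well-conditioned class of mixtures. The logarithmic exponents in the upper bounds depend on $d$ and $K$. We charge only the memory kept between observations, and make no claim about the time or workspace needed to choose regions and compute fits.
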